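# GAUSSIAN INCREMENTS CONSTRAIN GEOMETRY: THE PATH LAW IDENTIFIES AN UNKNOWN DIFFUSION WORLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

T-SIGReg trains a JEPA encoder to make a short window of latents Gaussian (Anonymous, 2026). It was motivated by identifiability and its planning gains were attributed to latent geometry, but neither property was shown to follow from the law it prescribes. We derive both when the world is an unknown diffusion on an unknown $n$-dimensional manifold, the frame rate is fixed and the encoder is merely measurable. For a reversible world and a latent of width at least $n$, two sketches suffice. If the latent and its one-step increment are non-degenerate Gaussian vectors, then the manifold is Euclidean, the diffusion is Ornstein–Uhlenbeck and the encoder is an affine bijection. The Gaussian world assumed by existing guarantees is thus a consequence of the test, and no prediction loss is involved. At any width, a finite zero-sum design on $2n+2$ frames makes latent distance exactly proportional to geodesic distance from the goal set. Two rollouts from a common state extend this, up to a linear map, to irreversible worlds. The proofs rest on a rigidity theorem that passes from one finite time lag to the infinitesimal metric by a Liouville argument in complex time.

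## 1 INTRODUCTION

A planner that minimises Euclidean distance between latents relies on that distance meaning something in the world. Anonymous (2026) observed that it does so more reliably when the joint law of consecutive latents is prescribed. Their theorems show which features of that law the criterion recovers. They do not relate the latent to the state that produced it.

Guarantees of that second kind start by specifying the world. It is an isotropic Ornstein–Uhlenbeck (OU) process in Klindt et al. (2026), and a diagonal one, seen through an invertible encoder, in Wang & Gao (2026). These are hypotheses about a state that the learner never observes. We ask what passing the test proves when they are dropped.

The difficulty is the gap between frames. If the latent were known to be an OU process at all real times, its quadratic variation would reveal the metric. A window contains finitely many frames, and between two of them a diffusion can reach every part of a curved state space. We show that the metric is determined all the same:

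- **The mechanism.** One Gaussian contrast, at one fixed lag, forces the predicted latent to have a gradient of constant length. No bound on curvature and no spatial analyticity is needed (Theorem 1).
- **The identification.** At full width, two frames determine the geometry, the dynamics and the encoder (Theorem 2). In a reversible world that is not OU, the criterion is bounded away from zero over all measurable encoders of that width (Theorem 4).
- **The distance.** At any width, a finite design makes the encoder a Riemannian submersion up to a linear map (Theorem 3). Descent on the resulting latent cost follows a shortest path to the goal (Corollary 1).

## 2 RELATED WORK

PairSIGReg (Wang & Gao, 2026) is the closest result. It shows that joint Gaussianity of two consecutive latents makes the encoder orthogonal, provided the world consists of independent OU factors and the state is a function of the latent. In Theorem 2 both provisos are conclusions. Klindt et al. (2026) allow measurable encoders but require an isotropic OU world and optimal alignment. Their converse deduces a Gaussian world from linearity of the optimal encoders, whereas ours deduces it from the distribution of the latents. Nicollier et al. (2026) treat reversible diffusions on manifolds, as we do, but match the latent to the world's own known law and require the embedding coordinates to be the slowest eigenfunctions.

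Our first step is due to Zheng & Zhou (2026). Settling a conjecture of Newman (2026), they used Hardy's uncertainty principle to show that a conditionally i.i.d. Gaussian pair has Gaussian conditional laws. For us this describes the transition over one finite time. The new step, Lemma 2, passes from there to the generator. Earlier links between Gaussian paths and geometry use arbitrarily short times. Tehranchi (2013) shows that a map sending Brownian motion to Brownian motion is affine, and Singer & Coifman (2008) estimate a latent metric from short bursts of simulation.

## 3 THE WORLD, DEDUCED RATHER THAN ASSUMED

### 3.1 Setup and the criterion

A *world* is a stationary, non-exploding diffusion $(X_t)_{t\in\mathbb R}$ with generator $L=\Delta+b$ on a connected, complete, smooth Riemannian manifold $M$ of dimension $n$, without boundary. The drift $b$ is a smooth vector field. Every smooth elliptic diffusion generator has this form, with the inverse diffusion matrix as metric. Write $\pi$ for the law of $X_0$ and $P_tg(x)=\mathbb E_x\,g(X_t)$.

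We require $P_t$ to be an analytic semigroup on $L^2(\pi)$. This is automatic if the world is *reversible*, that is, if $b=\nabla\log(d\pi/d\mathrm{vol})$, since $L$ is then self-adjoint. It also holds for irreversible worlds satisfying the sector condition.

An *encoder* is any Borel map $f:M\to\mathbb R^d$, standing for the renderer followed by the network. Frames are one time unit apart and $z_t=f(X_t)$. Encoders equal almost everywhere are identified. For smooth $f$, put
$$\Gamma(f)=\big(\langle\nabla f^i,\nabla f^j\rangle\big)_{i,j\le d}.$$
The identity $\Gamma(f)=I_d$ says that $f$ is a Riemannian submersion.

Given a positive definite temporal target $R$ and a design $\mu$ on temporal profiles $q$, the population criterion of Anonymous (2026) is
$$\mathcal L_\mu(f)=\mathbb E_{q\sim\mu}\,\mathbb E_{v\sim\mathrm{Unif}(\mathbb S^{d-1})}\int_{\mathbb R}\left|\,\mathbb E\exp\!\Big(\mathrm i\omega\,\frac{\sum_tq_t\langle v,z_t\rangle}{\sqrt{q^\top Rq}}\Big)-e^{-\omega^2/2}\right|^2e^{-\omega^2/2}\,d\omega .$$
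It vanishes exactly when $\sum_tq_tz_t\sim\mathcal N(0,(q^\top Rq)I_d)$ for every $q\in\operatorname{supp}\mu$. Our hypotheses involve finitely many profiles. They hold in particular at the null of the uniform design on a window of the stated length.

### 3.2 Where independent copies come from: forks

A *fork* is a pair of trajectories $X,X'$ that start at the same $X_0\sim\pi$ and are conditionally independent given it. A simulator that can be reset supplies one. A reversible world supplies one within a single trajectory, because $X'_t=X_{-t}$ is a conditionally independent copy of the future. Placing the origin halfway between two frames turns an increment into a difference across a fork. We call this *folding* the window.

### 3.3 One contrast fixes the metric

> **Theorem 1** (one contrast fixes the metric). *Let $t>0$. Let $Y$ be a real Borel functional of $(X_s)_{s\ge t}$, possibly using independent randomness, and let $Y'$ be its conditionally independent copy along the other branch of a fork. Suppose $Y-Y'\sim\mathcal N(0,2\sigma^2)$. Then from every starting point $x$ we have $Y\sim\mathcal N(m(x),\sigma^2)$, where $m$ is smooth and $|\nabla m|$ is constant on $M$.*

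The proof is in Appendices A.1 and A.2. Hardy's principle gives the conditional law. This allows the heat flow of $e^{\mathrm i\omega m}$ to be run backwards, so that
$$U(s,\beta)=\mathbb E_x\,e^{\beta(m(X_s)-m(x))}$$
is holomorphic in $s$ *across* $s=0$. The locality of $L$ then yields $|U|\le Ce^{C|s||\beta|^2}$. Hence the exponential growth rate of $U$ along the complex curves $s\beta^2=N$ is a subharmonic function on $\mathbb C$ that is bounded above, and so is constant. At real points, short-time large deviations express that rate through geodesic distance. Its constancy says that the slope of $m$ at $x$ bounds the slope from $x$ to every other point, which forces $|\nabla m|$ to be constant.

### 3.4 Two frames recover the world

Let $\mu_2$ be the design with two atoms, $(1,0)$ and $(-1,1)/\sqrt2$, and let $\kappa\in(-1,1)$ be the prescribed lag-one correlation. This amounts to SIGReg (Balestriero & LeCun, 2025) on the latent and on its rescaled increment.

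> **Theorem 2** (two frames recover the world). *Let the world be reversible and $d\ge n$. Suppose that each of $z_0$ and $z_1-z_0$ is a non-degenerate Gaussian vector. Then $d=n$, the manifold $M$ is isometric to $\mathbb R^n$, the process $X$ is OU, and $f$ is an affine bijection.*
>
> *In particular, if $\mathcal L_{\mu_2}(f)=0$, then $\kappa=e^{-\lambda}$ with $\lambda>0$, every coordinate of the world relaxes at rate $\lambda$, and*
> $$\|f(x)-f(y)\|=\sqrt\lambda\,\operatorname{dist}(x,y)\qquad\text{for all }x,y\in M .$$

Theorem 1 makes the predicted latent $P_{1/2}f$ a system of flat coordinates, and the marginal sketch identifies $\pi$ in those coordinates (Appendix A.3). We do not assume that $(z_0,z_1)$ is jointly Gaussian. Conversely, the whitened state of an isotropic OU world with rate $\lambda$ passes the test, so the theorem describes the null completely.

## 4 FINITE DESIGNS SUFFICE AT EVERY WIDTH

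A narrow encoder cannot provide coordinates for the whole world. It needs a different argument, which also removes reversibility when resets are available. Table 1 collects the results.

**Table 1:** What each family of Gaussian sketches forces.

| sketches | frames | world | width | conclusion |
|---|---|---|---|---|
| $z_1-z_0$ | 2 | reversible | any | $\Gamma(P_{1/2}f)$ constant |
| $z_1-z_0$ and $z_0$ | 2 | reversible | $d\ge n$ | OU world, affine bijection |
| contrasts of a folded window | $2n+2$ | reversible | any | $\Gamma(f)$ constant, Gaussian marginal |
| contrasts of two rollouts | $2n+2$ | any | any | $\Gamma(f)$ constant |

### 4.1 The contrast design and what it forces

Observe a fork at times $t_1,\dots,t_{n+1}$, where $t_j=j$ for two rollouts and $t_j=j-\frac12$ for a folded window. Define
$$\delta_j=f(X_{t_j})-f(X'_{t_j}).$$
The *contrast design* tests $\delta_i+\delta_j$ for $1\le i\le j\le n+1$. It has $(n+1)(n+2)/2$ atoms, all of zero sum. Any upper bound on $n$ can be used in its place.

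> **Theorem 3** (contrasts force a submersion). *Let $f$ be square integrable and suppose every $\delta_i+\delta_j$ is a Gaussian vector.*
>
> *(i) The encoder is smooth and $\Gamma(f)$ is a constant matrix, positive definite if $\delta_1$ is non-degenerate. If $M$ is Euclidean, $f$ is affine, whatever the drift.*
>
> *(ii) For a folded window in a reversible world, each process $(\langle v,z_t\rangle)_{t\in\mathbb R}$ is Gaussian. In particular $z_0$ is a Gaussian vector.*
>
> *(iii) If in (ii) the covariances of the $\delta_i+\delta_j$ are positive multiples of $I_d$, as they are at the null of the criterion, then so are $\Gamma(f)$ and $\operatorname{Cov}(z_0)$.*

By Theorem 1, the gradients of $n+1$ successive predictions of a channel have a constant Gram matrix. They are linearly dependent at one point, hence by the same relation at every point, and this closes a recursion that reaches back to $f$ (Appendix A.4).

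The hypothesis can hold in curved, non-Gaussian worlds. Take $M=\mathbb R^d\times N$ with $N$ compact, and $L=\Delta_z-\lambda z\cdot\nabla_z+\varphi(z)\Delta_N$ for any smooth $\varphi>0$. The projection onto $z$ passes the test with the AR(1) target.

Anonymous (2026, Proposition 5(ii)) leave open whether marginal normality survives when no marginal direction is sampled. Parts (ii) and (iii) show that it does for this design and for encoders of reversible worlds. The mean remains free and the variance need not be one, in keeping with the blindness of zero-sum designs to a common shift.

### 4.2 Away from the null

> **Theorem 4** (a vanishing loss identifies the world). *Let the world be reversible, $d\ge n$ and $0<\kappa<1$. Suppose $\mathcal L_{\mu_2}(f_j)\to0$ for some sequence of encoders. Then $d=n$ and the world is OU, with drift $-\Lambda x$ and $e^{-\Lambda}\succeq\kappa I$. Write $S=\Lambda^{1/2}X_0$ for the whitened state. Along a subsequence,*
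> $$\big(S,f_j(X_0)\big)\ \Rightarrow\ (S,\,WS+\xi),\qquad W^\top W=\kappa e^{\Lambda},$$
> *where $\xi\sim\mathcal N(0,I-WW^\top)$ is independent of $S$. If $e^{-\Lambda}=\kappa I$, then $W$ is orthogonal and $f_j(X_0)\to WS$ in probability along that subsequence.*

Rapidly oscillating encoders converge to randomised ones, which Theorem 1 allows (Appendix A.5). A target that decorrelates faster than the world can therefore be approached only by adding what is, in the limit, independent noise to a linear image of the state.

## 5 DOES THE PLANNER GET A DISTANCE?

Geodesic distance is the minimum travel time for the controller $\dot x=a$ with $|a|\le1$. A latent goal $z^\star$ specifies the set of states $f^{-1}(z^\star)$, and a useful cost should measure the distance to that set.

> **Corollary 1** (the latent cost is the cost-to-go). *At the null of $\mu_2$ in Theorem 2, or under Theorem 3(iii), there is $c>0$ such that*
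> $$\|f(x)-z^\star\|=c\,\operatorname{dist}\big(x,f^{-1}(z^\star)\big)\qquad\text{for all }x\in M,\ z^\star\in\mathbb R^d .$$
> *Steepest descent on the left side follows a shortest path to the goal set. Under Theorem 3(i) with $\delta_1$ non-degenerate, the same holds for $\Gamma(f)^{-1/2}f$.*

The proof is in Appendix A.6. The cost has no spurious local minima, and the identity holds for goals arbitrarily far beyond the window that was tested. It is the exact form of the effect measured by Anonymous (2026, Appendix C.3), where latent distance continued to track physical distance at long range.

## 6 CONCLUSION AND LIMITATIONS

Within the class of elliptic diffusions, a Gaussian path law certifies the representation. Finitely many temporal sketches at a fixed frame rate turn a measurable encoder into a smooth map that preserves distance to goals. In a reversible world at full width, two of them identify the world itself.

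These are population statements, and Theorem 4 gives no rate. Worlds with walls, degenerate noise or deterministic expert motion are not covered. Since the null is unattainable for $d>n$ in a reversible world, the results do not describe the optimum of an over-wide encoder, such as those trained by Anonymous (2026). Our designs also differ from their numerically optimised one. Finally, we do not know whether the window in Theorem 3 must grow with $n$: for a narrow encoder, two frames make $\Gamma(P_{1/2}f)$ constant, but we have not deduced the same for $\Gamma(f)$.

## A STATEMENTS AND PROOFS

We use the following classical facts.

**(F1) Regularity.** The measure $\pi$ and the transition kernels have smooth positive densities. For bounded Borel $g$, the function $P_tg(x)$ is smooth on $(0,\infty)\times M$ and solves $\partial_tP_tg=LP_tg$. Interior elliptic estimates and Sobolev embedding give
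$$|u(x)|\le C_x\sum_{j=0}^n\|L^ju\|_{L^2(\pi)}.$$
Each $P_t$ is injective on $L^2(\pi)$: if $P_tu=0$, then $P_su=0$ for $s\ge t$, hence for all $s>0$ by analyticity, and so $u=0$.

**(F2) Short times** (Varadhan, 1967; Azencott, 1980). Under $\mathbb P_x$, as $s\downarrow0$, the point $X_s$ satisfies a large deviation principle with speed $1/s$ and good rate function $\operatorname{dist}(x,\cdot)^2/4$. No global bounds on the coefficients are needed. By completeness the ball of radius $r$ about $x$ is relatively compact, and it is left before time $s$ with probability at most $\exp(-(r^2-o(1))/4s)$. Varadhan's integral lemma (Dembo & Zeitouni, 1998, Theorem 4.3.1) therefore gives
$$\lim_{s\downarrow0}s\log\mathbb E_xe^{\phi(X_s)/s}=\sup_{y\in M}\Big\{\phi(y)-\tfrac14\operatorname{dist}(x,y)^2\Big\}$$
for every continuous $\phi$ with $\limsup_{s\downarrow0}s\log\mathbb E_xe^{2\phi(X_s)/s}<\infty$.

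**(F3) Subharmonic functions** (Ransford, 1995, §§2.3, 3.4, 5.3). Let $h$ be the limsup of a sequence of subharmonic functions that are locally uniformly bounded above. Its upper semicontinuous regularisation $h^*\ge h$ is subharmonic, possibly identically $-\infty$, and equals $h$ outside a polar set. A polar set meets $\mathbb R$ in a set of length zero. A subharmonic function on $\mathbb C$ that is bounded above is constant.

**(F4) Bernstein's lemma** (Ransford, 1995, §5.5). A polynomial $p$ of degree at most $k$ satisfies $|p(w)|\le(1+2|w|)^k\max_{[-1,1]}|p|$ for all $w\in\mathbb C$.

### A.1 From a Gaussian contrast to a Gaussian conditional law

**Lemma 1.** *Under the hypotheses of Theorem 1 there are a smooth function $m$ and Borel functions $\psi_\omega$ with $|\psi_\omega|\le1$ such that, for all $x\in M$ and $\omega\in\mathbb R$,*
$$\mathbb E_xe^{\mathrm i\omega Y}=P_t\psi_\omega(x)=e^{\mathrm i\omega m(x)-\sigma^2\omega^2/2}.\tag{1}$$

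Apart from smoothness, this is the argument of Zheng & Zhou (2026, §3). We repeat it because their statement assumes a jointly Gaussian pair.

*Proof.* The Markov property at time $t$ gives the first equality. Thus $\chi_x(\omega)=\mathbb E_xe^{\mathrm i\omega Y}$ is smooth in $x$, and by hypothesis
$$\int_M|\chi_x(\omega)|^2\,\pi(dx)=e^{-\sigma^2\omega^2}.$$

Suppose $\sigma>0$. For Borel $B\subseteq M$, the measure $\mathbb P(X_0\in B,\ Y-Y'\in\cdot)$ is dominated by $\mathcal N(0,2\sigma^2)$. Its Fourier transform is $\int_B|\chi_x(\omega)|^2\pi(dx)$, which lies in $[0,e^{-\sigma^2\omega^2}]$. Hardy's theorem (1933) says that a function which is $O(e^{-y^2/4\sigma^2})$, with Fourier transform $O(e^{-\sigma^2\omega^2})$, is a multiple of $e^{-y^2/4\sigma^2}$. The measure is therefore $\pi(B)\,\mathcal N(0,2\sigma^2)$.

As $B$ is arbitrary, $|\chi_x(\omega)|^2=e^{-\sigma^2\omega^2}$ for almost every $x$, and for every $x$ by continuity. When $\sigma=0$ this follows directly from $|\chi_x|\le1$.

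By Cramér's theorem (1936), independent summands of a Gaussian variable are Gaussian. This gives (1) for some real $m(x)$. Lévy's continuity theorem makes $m$ continuous. It is then smooth, since $e^{\mathrm im}$ is. ∎

### A.2 Proof of Theorem 1

By (1), it suffices to apply the following lemma with $g_\omega=e^{\sigma^2\omega^2/2}\psi_\omega$.

**Lemma 2** (from a finite lag to the metric). *Let $m:M\to\mathbb R$ be smooth and $t>0$. Suppose that for every real $\omega$ we have $e^{\mathrm i\omega m}=P_tg_\omega$, with $g_\omega$ Borel and $\sup|g_\omega|\le Ce^{C\omega^2}$. Then $|\nabla m|$ is constant.*

*Proof.* Fix $x\in M$ and subtract a constant so that $m(x)=0$. Below, $C$ may grow from line to line and may depend on $x$, but not on $k,s,\omega,\beta,\zeta$ or $N$.

**Step 1: analyticity across time zero.** Put
$$Q_k(\beta)=\big(L^ke^{\beta m}\big)(x).$$
Since $L$ is a differential operator of order two and $m(x)=0$, this is a polynomial in $\beta$ of degree at most $2k$.

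Because the semigroup is analytic, the operators $L^jP_{t+s}$, $0\le j\le n$, are holomorphic in $s$ and bounded on some disc about $0$. By (F1), the function $s\mapsto P_{t+s}g_\omega(x)$ extends holomorphically to that disc, where its modulus is at most $Ce^{C\omega^2}$. Its $k$-th derivative at $0$ is $L^kP_tg_\omega(x)=Q_k(\mathrm i\omega)$. For real $s\ge0$ its value is $P_se^{\mathrm i\omega m}(x)$.

Cauchy's estimate and Taylor's formula give
$$|Q_k(\mathrm i\omega)|\le C^{k+1}k!\,e^{C\omega^2},\qquad \mathbb E_xe^{\mathrm i\omega m(X_s)}=\sum_{k\ge0}\frac{s^k}{k!}Q_k(\mathrm i\omega).\tag{2}$$
The second identity holds for $s\ge0$ in an interval that does not depend on $\omega$.

**Step 2: a scale-invariant bound.** For $k\ge1$ and $|\omega|\le\sqrt k$, (2) gives $|Q_k(\mathrm i\omega)|\le C^{k+1}k!$. Apply (F4) to $w\mapsto Q_k(\mathrm i\sqrt k\,w)$ and use $k^k\ge k!$. For all $\beta\in\mathbb C$,
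$$\frac{|Q_k(\beta)|}{k!}\le C^{k+1}\Big(1+\frac{2|\beta|}{\sqrt k}\Big)^{2k}\le (9C)^{k+1}\Big(1+\frac{|\beta|^{2k}}{k!}\Big).$$
Hence, for some $s_0>0$, the series $U(s,\beta)=\sum_ks^kQ_k(\beta)/k!$ is holomorphic on $\{|s|<s_0\}\times\mathbb C$ and satisfies
$$|U(s,\beta)|\le Ce^{C|s||\beta|^2}.\tag{3}$$

A random variable whose characteristic function extends to an entire function has all exponential moments, and they are given by that extension (Lukacs, 1970, Chapter 7). So (2) implies, after decreasing $s_0$ if necessary,
$$U(s,\beta)=\mathbb E_xe^{\beta m(X_s)}\qquad(0<s<s_0,\ \beta\in\mathbb R).\tag{4}$$

**Step 3: Liouville's theorem.** For integers $N\ge1$ define
$$F_N(\zeta)=U\big(\zeta^2/N,\ N/\zeta\big),\qquad0<|\zeta|<\sqrt{s_0N}.$$
Here $|s||\beta|^2=N$, so (3) gives $|F_N|\le Ce^{CN}$. In particular the singularity at $\zeta=0$ is removable.

The functions $N^{-1}\log|F_N|$ are subharmonic and uniformly bounded above, on discs that exhaust $\mathbb C$. Let
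$$h=\limsup_{N\to\infty}N^{-1}\log|F_N|.$$
By (F3), applied on each disc, $h^*$ is subharmonic on $\mathbb C$ and bounded above. It is therefore a constant $c$, and
$$h\le c\ \text{ everywhere},\qquad h=c\ \text{ almost everywhere on }\mathbb R.\tag{5}$$

**Step 4: the value on the real axis.** Fix a real $\zeta\ne0$ and put $s=\zeta^2/N$. By (4), for large $N$,
$$N^{-1}\log F_N(\zeta)=\zeta^{-2}\,s\log\mathbb E_xe^{\zeta m(X_s)/s}.$$
The moment condition of (F2) holds for $\phi=\zeta m$, by (3). Writing $D(y)=\operatorname{dist}(x,y)$, we obtain
$$h(\zeta)=\sup_{y\in M}\Big\{\frac{m(y)}{\zeta}-\frac{D(y)^2}{4\zeta^2}\Big\}.\tag{6}$$

Taking $y=x$ shows $c\ge h(\zeta)\ge0$. If $m(y)\neq0$, choose $\zeta=D(y)^2/(2m(y))$. The expression in braces then equals $m(y)^2/D(y)^2$, so (5) gives
$$|m(y)|\le\sqrt c\,D(y)\qquad\text{for all }y.$$

It follows that the expression in braces is negative whenever $D(y)>4\sqrt c\,|\zeta|$. On the remaining ball, $|m(y)|\le(|\nabla m(x)|+o(1))D(y)$ as $\zeta\to0$. Maximising over $D$ in (6) gives $h(\zeta)\le(|\nabla m(x)|+o(1))^2$. Let $\zeta\to0$ through real points at which $h=c$. Then $c\le|\nabla m(x)|^2$.

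Since $x$ was arbitrary, we have proved
$$|m(y)-m(x)|\le|\nabla m(x)|\operatorname{dist}(x,y)\qquad\text{for all }x,y\in M.\tag{7}$$

**Step 5: constant slope.** Put $a=|\nabla m|$. Let $a(x)>0$, and let $\gamma$ be the integral curve of $\nabla m/a$ with $\gamma(0)=x$. Then
$$m(\gamma(r))-m(x)=\int_0^ra(\gamma(u))\,du.$$
By (7), the average of $a\circ\gamma$ between $0$ and $r$ is at most $a(x)$, for small $r$ of either sign. Hence $(a\circ\gamma)'(0)=0$. This holds at every non-critical point, so $a$ is constant along $\gamma$.

Now (7) reads $|r|\le\operatorname{dist}(x,\gamma(r))$. Thus $\gamma$ minimises length and is a geodesic. At $x$ we get
$$0=\nabla_{\nabla m}\nabla m=\tfrac12\nabla(a^2).$$
At a zero of $a$, the smooth function $a^2$ has a minimum, so its gradient vanishes there too. As $M$ is connected, $a$ is constant. ∎

### A.3 Proof of Theorem 2

For later use we allow a randomised encoder: given the path, the latents are drawn independently from a Markov kernel $K(X_t,\cdot)$. For $v\in\mathbb R^d$ put $k_v(x)=\int e^{\mathrm i\langle v,z\rangle}K(x,dz)$. In the deterministic case $k_v=e^{\mathrm i\langle v,f\rangle}$.

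Let $z_1-z_0\sim\mathcal N(0,2\Sigma)$. Fold the window and apply Theorem 1 to $Y=\langle v,z_{1/2}\rangle$ for every $v$. The conditional means are linear in $v$. So there is a smooth $m:M\to\mathbb R^d$ with
$$P_{1/2}k_v=e^{\mathrm i\langle v,m\rangle-v^\top\Sigma v/2},\tag{8}$$
and $\Gamma(m)$ is constant by polarisation.

**Full rank.** Suppose $v^\top\Gamma(m)v=0$ with $v\ne0$. Then the right side of (8) is a constant of modulus less than one. By injectivity of $P_{1/2}$, the function $k_v$ equals that constant. This is impossible for a deterministic encoder, where $|k_v|=1$. Hence $\Gamma(m)\succ0$.

**The manifold.** A Gram matrix of tangent vectors has rank at most $n$, so $d=n$. The components of $\Gamma(m)^{-1/2}m$ have orthonormal gradients, so this map is a local isometry into $\mathbb R^n$. A local isometry from a complete manifold to a connected one is a covering. Since $M$ is connected and $\mathbb R^n$ is simply connected, the map is an isometry. Identify $M$ with $\mathbb R^n$ through it. Then $m$ is an affine bijection.

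**The dynamics.** Integrate (8) against $\pi$. Since $z_0$ is Gaussian, the characteristic function of $m(X_0)$ is the exponential of a quadratic. So $\pi$ is Gaussian, and it is non-degenerate because it has a density. After a translation, $\pi=\mathcal N(0,\Lambda^{-1})$ with $\Lambda\succ0$. Reversibility gives $b(x)=-\Lambda x$, so $X$ is OU.

**The encoder.** The affine bijection $g(x)=m(e^{\Lambda/2}x)$ satisfies $P_{1/2}g=m$. Since OU transitions are Gaussian with constant covariance,
$$P_{1/2}e^{\mathrm i\langle v,g\rangle}=e^{\mathrm i\langle v,m\rangle-v^\top\Sigma_0v/2}$$
for some matrix $\Sigma_0$. Compare this with (8) and use injectivity for rational $v$, then continuity in $v$. We find
$$K(x,\cdot)=\mathcal N\big(g(x),\,\Sigma-\Sigma_0\big)\qquad\text{for almost every }x.\tag{9}$$
For a deterministic encoder this says $f=g$.

Finally suppose $\mathcal L_{\mu_2}(f)=0$. Then $f(x)=W\Lambda^{1/2}x$ with $WW^\top=I$ and $We^{-\Lambda}W^\top=\kappa I$. Hence $\Lambda=\lambda I$ with $e^{-\lambda}=\kappa$, and $f=\sqrt\lambda\,W$ with $W$ orthogonal. ∎

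### A.4 Proof of Theorem 3

**(i)** Fix $v$. Let $u=\langle v,f\rangle-\mathbb E\langle v,z_0\rangle$ and $m_j=P_{t_j}u$, so that $m_{j+1}=P_1m_j$. Apply Theorem 1 to $Y=u(X_{t_i})+u(X_{t_j})$. Each $m_i+m_j$ is smooth, with a gradient of constant length. This includes $i=j$, so every $\langle\nabla m_i,\nabla m_j\rangle$ is constant.

At any one point the $n+1$ gradients are linearly dependent, say $\sum_{j\le J}c_j\nabla m_j=0$ with $c_J\ne0$. This combination has constant length, so it vanishes everywhere. The $m_j$ have mean zero, and therefore $\sum_{j\le J}c_jm_j=0$.

The space $G=\operatorname{span}(m_1,\dots,m_{J-1})$ thus contains $m_1$, has dimension at most $n$ and is invariant under $P_1$. It is also invariant under $P_{t_1}$. For rollouts this holds because $t_1=1$. For a folded window it holds because $P_{1/2}$ is the positive square root of the self-adjoint operator $P_1$.

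An injective map of a finite-dimensional space into itself is onto. Hence $P_{t_1}u=m_1=P_{t_1}\tilde u$ for some $\tilde u\in G$, and injectivity gives $u=\tilde u\in G$. So $u$ is smooth with $|\nabla u|$ constant. Polarising in $v$ shows that $\Gamma(f)$ is constant. If $v^\top\Gamma(f)v=0$, then $\langle v,\delta_1\rangle=0$, which proves the claim about definiteness.

Now let $M=\mathbb R^n$. If $u\neq0$, scale it so that $|\nabla u|=1$. Along the gradient curve through $x$, the 1-Lipschitz function $u$ increases at unit rate. That curve is therefore a straight line $x+re$, $r\in\mathbb R$. For every $y$ and every $r>0$,
$$r-\|y-x-re\|\le u(y)-u(x)\le\|y-x+re\|-r.$$
Both bounds tend to $\langle e,y-x\rangle$ as $r\to\infty$. So $u$ is affine.

**(ii)** Diagonalise $P_1$ on $G$. By the spectral theorem, $u=\sum_{r=1}^pu_r$ with $p\le n$, where the $u_r\in G$ are non-zero and $Lu_r=-\lambda_ru_r$ with distinct $\lambda_r$. Each $\lambda_r$ is positive, since $G$ consists of centred functions and only constants are invariant. Itô's formula gives
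$$du_r(X_t)=-\lambda_ru_r(X_t)\,dt+dB^r_t,\qquad d[B^r,B^{r'}]_t=2\langle\nabla u_r,\nabla u_{r'}\rangle\,dt.$$
These inner products are constant. By Lévy's characterisation, $B$ is a Brownian motion with constant covariance. Stationarity yields
$$u_r(X_t)=\int_{-\infty}^te^{-\lambda_r(t-s)}\,dB_s^r,$$
so $u(X_t)$ is a Gaussian process.

**(iii)** Let $\|v\|=1$, and let $\rho(\ell)=\sum_r\|u_r\|^2e^{-\lambda_r\ell}$ be the autocovariance of $u(X_t)$. For a folded window,
$$\operatorname{Cov}\big(\langle v,\delta_i\rangle,\langle v,\delta_j\rangle\big)=2\rho(|i-j|)-2\rho(i+j-1).$$
By hypothesis and polarisation, this does not depend on $v$. The cases $j=i$ and $j=i+1$ determine $\rho(\ell)-\rho(\ell+1)$ for $0\le\ell\le2n$.

These differences are the moments of the measure with mass $\|u_r\|^2(1-e^{-\lambda_r})$ at $e^{-\lambda_r}$. Two measures with at most $n$ atoms each and the same moments up to order $2n$ are equal, by the Vandermonde determinant. So the $\lambda_r$ and $\|u_r\|^2$ do not depend on $v$. Neither then do
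$$\operatorname{Var}(u)=\sum_r\|u_r\|^2\qquad\text{and}\qquad|\nabla u|^2=\int|\nabla u|^2d\pi=\sum_r\lambda_r\|u_r\|^2.$$
Both are positive because $\langle v,\delta_1\rangle\neq0$. ∎

### A.5 Proof of Theorem 4

The marginal atom makes the characteristic functions of $f_j(X_0)$ converge to $e^{-\|v\|^2/2}$ in $L^2$ of a measure equivalent to Lebesgue measure on $\mathbb R^d$. Along a subsequence they converge almost everywhere. Integrating against narrow Gaussian densities shows that the laws of $f_j(X_0)$ are tight.

Along a further subsequence, the law of $(X_0,f_j(X_0))$ converges weakly to some $\pi(dx)K(x,dz)$. For each $v$, the functions $e^{\mathrm i\langle v,f_j\rangle}$ then converge to $k_v$ when integrated against bounded continuous functions. They are uniformly bounded, so they also converge when integrated against any element of $L^1(\pi)$.

The law of $(X_0,X_1)$ has a density in $L^1(\pi\otimes\pi)$, and finite sums of products are dense in that space. Consequently
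$$\mathbb E\,e^{\mathrm i\langle v,f_j(X_1)-f_j(X_0)\rangle}\ \longrightarrow\ \mathbb E\big[k_v(X_1)\overline{k_v(X_0)}\big].$$
By dominated convergence, the randomised encoder $K$ has zero loss. Its latents satisfy $z_0\sim\mathcal N(0,I)$ and $z_1-z_0\sim\mathcal N(0,2(1-\kappa)I)$.

Thus (8) holds with $\Sigma=(1-\kappa)I$. Integrating it gives $m(X_0)\sim\mathcal N(0,\kappa I)$. Since $\kappa>0$, no $\langle v,m\rangle$ with $v\neq0$ is constant, and so $\Gamma(m)\succ0$. This replaces the only step before (9) that used determinism.

Therefore $d=n$, the world is OU, and (9) gives $z_0=WS+\xi$ with $\xi\sim\mathcal N(0,I-WW^\top)$ independent of $S$. The identity
$$\kappa I=\operatorname{Cov}m(X_0)=We^{-\Lambda}W^\top$$
is equivalent to $W^\top W=\kappa e^\Lambda$. Since $WW^\top\preceq I$, it follows that $e^{-\Lambda}\succeq\kappa I$. In the case of equality $W$ is orthogonal and $\xi=0$. Then $f_j(X_0)-WS$ converges to zero in law, hence in probability. ∎

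### A.6 Proof of Corollary 1

In each case the map in question satisfies $\Gamma(f)=c^2I_d$ with $c>0$, and so is $c$-Lipschitz. Put $D=\|f(x)-z^\star\|$. Every path from $x$ to $f^{-1}(z^\star)$ has length at least $D/c$.

If $D>0$, let $v=(z^\star-f(x))/D$. The vector field $\nabla\langle v,f\rangle/c$ has unit length, so by completeness its integral curve $\gamma$ from $x$ exists for all time. Along it,
$$\frac{d}{dr}f(\gamma(r))=\frac{\Gamma(f)v}{c}=cv.$$
The latent therefore moves along the segment from $f(x)$ to $z^\star$ and arrives at $r=D/c$, which attains the lower bound. Before arrival, the gradient of $\|f-z^\star\|$ at $\gamma(r)$ is $-\nabla\langle v,f\rangle$, so $\gamma$ is the path of steepest descent. ∎
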